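# Converse duality for multiobjective fractional programming problems with denominators of different growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $m$ quotients of convex and concave functions under a Slater-type constraint qualification. The converse duality theorem of Boţ, Chares and Wanka ([3]) infers proper efficiency in the sense of Geoffrion from one dual solution. This inference can fail when the denominators grow at different rates. For non-negative numerators we prove three theorems which need no bound on the denominators. If the upper image of the fractional problem is closed, then its properly efficient values are exactly the efficient values of a parameter-free conjugate dual. Without closedness, the common values of the two problems which are not properly efficient form a set of Hausdorff dimension at most $m-2$. Also without closedness, proper efficiency is characterized by at most $2p-1$ solutions of scalar conjugate duals, where $p$ is the number of growth classes of the denominators. Both bounds are optimal. The results extend to numerators of arbitrary sign under a sign condition on the value considered and an asymptotic condition.

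## 1 Introduction

For convex multiobjective problems, conjugate duality has reached a definitive form. If a constraint qualification holds and the upper image of the primal problem is closed, then the properly efficient primal values coincide with the efficient dual values (see Boţ, Grad and Wanka, [4, Chapter 4]).

We look for the corresponding statement when the objectives are quotients $\Phi_i=f_i/h_i$ of convex and concave functions. The usual tool is the parametrization of Dinkelbach ([6]), which replaces $\Phi_i$ by $f_i-\mu_ih_i$. Duals for multiobjective fractional problems were given, among others, by Weir ([16]), Egudo ([7]) and Kaul and Lyall ([12]). Moustaid, Laghdir, Dali and Rikouane ([14]) used the parametrization to derive sequential optimality conditions.

The work closest to ours is that of Boţ, Chares and Wanka ([3]), who attached a Fenchel-Lagrange dual $(D_\mu)$ to the parametrized problem $(P_\mu)$. By their Theorem 4.4, every Geoffrion properly efficient $\bar x$ with $\mu=\Phi(\bar x)\geqq0$ yields strong duality for this pair. Their Theorem 4.5 is a converse. It assumes that the upper image of $(P_\mu)$ is closed and that the scalarized problems attain their finite infima. It then produces a primal point $\bar x$, which is asserted to be Geoffrion properly efficient provided that $\Phi(\bar x)=\mu$.

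Passing from $(P_\mu)$ to the fractional problem multiplies each trade-off by a quotient $h_j/h_i$. The last assertion is therefore justified when these quotients are bounded, but it is false in general (Example 5.1). The underlying phenomenon is known for linear fractional problems. Choo ([5]) proved that their efficient solutions are proper when the feasible set is bounded. For unbounded feasible sets, Huong, Yao and Yen ([9]) and Huong and Yen ([10]) found improper solutions and gave sufficient conditions for properness.

Our purpose is to obtain converse duality for convex-concave quotients without bounding the denominators. Under the constraint qualification of [3], and for non-negative numerators, we prove the following.

1. If the upper image of the *fractional* problem is closed, then one dual solution suffices (Theorem 4.2 and Corollary 4.1). No attainment hypothesis on the scalarized problems is needed, and the equation $\Phi(\bar x)=\mu$ becomes a conclusion.
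2. Without closedness, a common value of the primal and the dual is properly efficient unless it lies in an exceptional set of dimension at most $m-2$ (Theorem 4.3).
3. Without closedness and without exceptions, proper efficiency is equivalent to the existence of a suitable family of at most $2p-1$ scalar dual solutions (Theorem 4.4). Here $p\le m$ counts the growth classes of the denominators. The case $p=1$ gives the criterion of [3].

Section 2 introduces the primal problem and contains the lemma on which the first and third results rest. Section 3 treats the scalar dual. In Section 4 we prove the duality theorems, in a form which also admits numerators of arbitrary sign. Section 5 shows that the hypotheses are needed and that the bounds $m-2$ and $2p-1$ cannot be lowered.

## 2 The primal problem and its parametrization

### 2.1 The primal problem

We write $\leqq$ for the componentwise order, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. The restriction of a vector $y$ to an index set $S$ is denoted by $y_S$. For $m\ge2$ consider

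$$(P)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi(x)=\left[\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\right]^T,\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\leqq0\}.$$

As in [3], the functions $f_i:\mathbb R^n\to\overline{\mathbb R}$ are proper and convex, the $h_i:\mathbb R^n\to\mathbb R$ are concave and positive on $\mathcal A$, and $g_1,\dots,g_k:\mathbb R^n\to\mathbb R$ are convex. We assume throughout:

**(CQ)** Some $x'\in\mathcal A\cap\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g_j(x')<0$ for every non-affine $g_j$.

Solutions are sought in the non-empty convex set $X=\mathcal A\cap\bigcap_i\operatorname{dom}f_i$. The *upper image* of $(P)$ is $U=\Phi(X)+\mathbb R^m_+$. For $Y\subseteq X$ and $\emptyset\ne S\subseteq\{1,\dots,m\}$ we put

$$U_S(Y)=\Phi_S(Y)+\mathbb R^S_+,\qquad U_S=U_S(X).$$

A set $V\subseteq\mathbb R^S$ is *closed near* $a$ if it coincides with $\operatorname{cl}V$ in an open neighbourhood of $a$. The tangent cone $T(V,a)$ consists of the limits of sequences $d^r$ such that $a+t_rd^r\in V$ for some positive $t_r\to0$. It is closed and equals $T(\operatorname{cl}V,a)$. We call $a\in V$ a *Borwein point* of $V$ if $T(V,a)\cap(-\mathbb R^S_+)=\{0\}$.

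If $V=V+\mathbb R^S_+$, then every Borwein point $a$ is minimal in $\operatorname{cl}V$. Indeed, $d\leqq0$ and $a+d\in\operatorname{cl}V$ imply $a+td\in\operatorname{cl}V$ for $0<t\le1$, so that $d=0$.

**Definition 2.1.** A point $\bar x\in X$ is

- *efficient* if $x\in X$ and $\Phi(x)\leqq\Phi(\bar x)$ imply $\Phi(x)=\Phi(\bar x)$;
- *Borwein properly efficient* ([2]) if $\Phi(\bar x)$ is a Borwein point of $U$;
- *Geoffrion properly efficient* ([8]) if there is $M>0$ such that, whenever $x\in X$ and $\Phi_i(x)<\Phi_i(\bar x)$, some $j$ satisfies $\Phi_i(\bar x)-\Phi_i(x)\le M(\Phi_j(x)-\Phi_j(\bar x))$.

Benson ([1, Theorem 3.2]) showed that Geoffrion proper efficiency is equivalent to

$$\operatorname{cl}\operatorname{cone}(U-\Phi(\bar x))\cap(-\mathbb R^m_+)=\{0\}.\tag{1}$$

The two notions of properness differ by a condition which does not depend on $\bar x$.

**(A)** There are no $y^r\in U$ and $t_r\to\infty$ such that $y^r/t_r$ converges to a non-zero element of $-\mathbb R^m_+$.

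This condition holds if $\Phi$ is bounded below on $X$, in particular for non-negative numerators. It is known to be necessary for the existence of a Geoffrion properly efficient solution (cf. [13], [11]).

**Lemma 2.1.** *A point $\bar x\in X$ is Geoffrion properly efficient if and only if it is Borwein properly efficient and (A) holds.*

*Proof.* Put $\mu=\Phi(\bar x)$. The cone $\operatorname{cl}\operatorname{cone}(U-\mu)$ contains $T(U,\mu)$ and all limits of the kind described in (A). This gives necessity.

If (1) fails, then $(y^r-\mu)/t_r\to d$ for some $y^r\in U$, $t_r>0$ and $0\ne d\leqq0$. We may assume that $t_r\to t\in[0,\infty]$. If $t=\infty$, then (A) fails. If $t=0$, then $d\in T(U,\mu)$, and if $0<t<\infty$, then $\mu+td\in\operatorname{cl}U$. In the last two cases $\mu$ is not a Borwein point. □

### 2.2 The parametrization and the growth of the denominators

Let

$$\Omega=\{\mu\in\mathbb R^m:\ \mu_i\ge0\text{ whenever }h_i\text{ is not affine}\}.$$

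For $\mu\in\Omega$ the functions $\Phi_i^{(\mu)}=f_i-\mu_ih_i$ are convex. A pair $(\lambda,\mu)\in(\mathbb R^m_+\setminus\{0\})\times\Omega$ is called *valid* if

$$\sum_{i=1}^m\lambda_i\Phi^{(\mu)}_i(x)=\sum_{i=1}^m\lambda_ih_i(x)\big(\Phi_i(x)-\mu_i\big)\ge0\qquad\forall x\in X.\tag{2}$$

**Definition 2.2.** A vector $\mu$ is *regular* if $\mu\in\Omega$ and, for each $i$, at least one of the following holds: $\mu_i>0$; $f_i\ge0$ on $\mathcal A$; $h_i$ is affine.

Every positive vector is regular. If each quotient has a non-negative numerator or an affine denominator, then every element of $\Omega$ is regular and $\Phi(X)\subseteq\Omega$.

**Definition 2.3.** Two indices $i,j$ belong to the same *growth class* if $h_i/h_j$ and $h_j/h_i$ are bounded on $X$. The number of growth classes is denoted by $p$.

The first lemma applies the classical separation argument for proper efficiency to a subset of the objectives.

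**Lemma 2.2.** *Let $\bar x\in X$ and $\mu=\Phi(\bar x)\in\Omega$. If $\mu_S$ is a Borwein point of $U_S$, then there is a valid pair $(\lambda,\mu)$ with $\operatorname{supp}\lambda=S$.*

*Proof.* Let $x\in X$, $w\geqq\Phi_S^{(\mu)}(x)$ and $x_t=\bar x+t(x-\bar x)$ for $0<t\le1$. Convexity gives $\Phi_i^{(\mu)}(x_t)\le tw_i$, that is,

$$\Phi_i(x_t)\le\mu_i+t\,w_i/h_i(x_t),\qquad i\in S.$$

Since $h$ is continuous, $(w_i/h_i(\bar x))_{i\in S}\in T(U_S,\mu_S)$. Hence the closed convex cone $Q$ generated by the convex set $\Phi_S^{(\mu)}(X)+\mathbb R^S_+$ does not meet the compact set $\operatorname{conv}\{-e_i:i\in S\}$. Strong separation yields a linear form $\lambda_S$ which is non-negative on $Q$ and negative at every $-e_i$. We extend it by zeros. □

Every sequence $(x^r)\subseteq X$ has a subsequence along which

$$\frac{h_S(x^r)}{\max_{i\in S}h_i(x^r)}\longrightarrow z\in\mathbb R^S_+\setminus\{0\}.$$

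We call $z$ the *profile* of this subsequence on $S$. The next lemma shows that the objectives in the support of a profile can be steered towards their limiting values at a negligible cost in the other objectives.

**Lemma 2.3.** *Let $\mu$ be regular and $Y\subseteq X$ convex. Let $(x^r)\subseteq Y$ have profile $z$ on $S$ and satisfy $\limsup_r\Phi_i(x^r)\le\mu_i$ for all $i\in S$. Put $J=\operatorname{supp}z$ and suppose that $I=S\setminus J$ is non-empty. Then*

$$(a,\mu_J)\in\operatorname{cl}U_S(Y)$$

*for every $a\in U_I(Y)$ sufficiently close to $\mu_I$.*

*Proof.* Choose $x\in Y$ with $\Phi_I(x)\leqq a$ and put $c=(a,\mu_J)$. If $a$ is close to $\mu_I$, regularity ensures that $c_i\ge0$ whenever $h_i$ is not affine. Thus, for $\varepsilon>0$, the functions

$$G_i=f_i-(c_i+\varepsilon)h_i,\qquad i\in S,$$

are convex. On $X$ they equal $h_i(\Phi_i-c_i-\varepsilon)$. Set

$$s_r=\Big(\max_{i\in I}h_i(x^r)\cdot\min_{j\in J}h_j(x^r)\Big)^{-1/2}.$$

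Then $s_rh_i(x^r)\to0$ for $i\in I$, and $s_rh_j(x^r)\to\infty$ for $j\in J$.

For $i\in I$ we have $G_i(x)<0$. Moreover $\limsup_r s_rG_i(x^r)\le0$, because $\Phi_i(x^r)$ is bounded above. For $j\in J$ we have $s_rG_j(x^r)\to-\infty$. Consequently, for large $r$ and all $i\in S$,

$$G_i\left(\frac{x+s_rx^r}{1+s_r}\right)\le\frac{G_i(x)+s_rG_i(x^r)}{1+s_r}<0.$$

Hence $c+\varepsilon\mathbf 1\in U_S(Y)$ for every $\varepsilon>0$. □

## 3 The Fenchel-Lagrange dual for the scalarized problem

We use the scalar dual of [3], but allow some weights to vanish. By convention, $0f_i$ is the indicator function of $\operatorname{dom}f_i$. For $\lambda\in\mathbb R^m_+\setminus\{0\}$, $\mu\in\Omega$, $u_i,v_i\in\mathbb R^n$ and $q\in\mathbb R^k_+$ let

$$\psi(\lambda,\mu,u,v,q)=-\sum_{i=1}^m\big[(\lambda_if_i)^*(u_i)+(-\lambda_i\mu_ih_i)^*(v_i)\big]-(q^Tg)^*\Big(-\sum_{i=1}^m(u_i+v_i)\Big),$$

where $^*$ denotes the Fenchel conjugate. A scalar dual solution $(\lambda,\mu,u,v,q)$ with $\psi\ge0$ will be called a *block*. The following is the form of [3, Theorem 3.1] that we need.

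**Theorem 3.1.** *A pair $(\lambda,\mu)$ is valid if and only if it can be extended to a block.*

*Proof.* By the Young-Fenchel inequality, $\psi\le\sum_i\lambda_i\Phi_i^{(\mu)}(x)+q^Tg(x)$ for $x\in X$. So every block satisfies (2).

Conversely, let (2) hold. Under (CQ), the Kuhn-Tucker theorem ([15, Theorem 28.2]) provides $q\geqq0$ such that

$$\sum_i\lambda_if_i+\sum_i(-\lambda_i\mu_ih_i)+q^Tg\ge0\quad\text{on }\mathbb R^n.$$

The conjugate of this sum is therefore non-positive at $0$. The summands are proper and convex, and the relative interiors of their domains have a common point. By [15, Theorem 16.4], the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained. This gives $u$ and $v$ with $\psi\ge0$. □

We also recall the theorem of the alternative for convex inequalities.

**Lemma 3.1** ([15, Theorem 21.1])**.** *If finitely many real-valued convex functions on $X$ are nowhere simultaneously negative, then some non-trivial combination of them with non-negative coefficients is non-negative on $X$.*

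## 4 The multiobjective Fenchel-Lagrange dual

As is customary in fractional duality (cf. [16], [7]), we treat the parameter as a dual variable:

$$(D)\qquad\text{v-}\max\big\{\mu:\ (\lambda,\mu,u,v,q)\text{ is a block},\ \lambda\in\operatorname{int}(\mathbb R^m_+)\big\}.$$

A feasible solution is *efficient* if its value $\mu$ is maximal among the values of $(D)$.

Suppose that $\mu=\Phi(\bar x)\geqq0$. Then $\mu$ is a value of $(D)$ exactly when strong duality holds at $\bar x$ for the pair $(P_\mu)$, $(D_\mu)$ of [3]. Both statements mean that $\bar x$ minimizes a sum of the $\Phi_i^{(\mu)}$ with positive weights (see Theorem 4.2 and the proof of Theorem 4.1 in [3]). Our first theorem is thus essentially contained in that paper.

**Theorem 4.1** (Weak and strong duality)**.**

1. *If $x\in X$, $\mu$ is a value of $(D)$ and $\Phi(x)\leqq\mu$, then $\Phi(x)=\mu$.*
2. *If $\bar x$ is Borwein properly efficient and $\Phi(\bar x)\in\Omega$, then $(D)$ has an efficient solution with value $\Phi(\bar x)$.*

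*Proof.* The first part follows from (2), since all $\lambda_ih_i(x)$ are positive. For the second, Lemma 2.2 and Theorem 3.1 give a feasible solution with value $\Phi(\bar x)$. It is efficient by the first part. □

The following lemma is the main step towards converse duality. Closedness allows us to turn the objectives with the largest denominators into constraints.

**Lemma 4.1.** *Let $\mu$ be regular, $Y\subseteq X$ convex and $\mu_S\in U_S(Y)$. Suppose that $U_S(Y)$ is closed near $\mu_S$, and that $\sum_{i\in S}\lambda_i\Phi_i^{(\mu)}\ge0$ on $Y$ for some positive numbers $\lambda_i$. Then $\mu_S$ is a Borwein point of $U_S(Y)$.*

*Proof.* Take a counterexample $(S,Y)$ with $|S|$ as small as possible. There are $x^r\in Y$, positive $t_r\to0$ and $d^r\to d$ with $0\ne d\leqq0$ such that

$$\Phi_S(x^r)\leqq\mu_S+t_rd^r.$$

We may assume that $(x^r)$ has a profile $z$ on $S$. The hypothesis gives $\sum_{i\in S}\lambda_ih_i(x^r)d_i^r\ge0$, and therefore

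$$\sum_{i\in S}\lambda_iz_id_i\ge0.\tag{3}$$

Hence $d$ vanishes on $J=\operatorname{supp}z$. It follows that $I=S\setminus J$ is a non-empty proper subset of $S$ and that $d_I\ne0$.

The points $a^r=\mu_I+t_rd^r_I$ belong to $U_I(Y)$ and converge to $\mu_I$. By Lemma 2.3 and closedness near $\mu_S$, we have $(a^r,\mu_J)\in U_S(Y)$ for large $r$. Consider the convex set

$$Y'=\{x\in Y:\ \Phi_j^{(\mu)}(x)\le0\ \ \forall j\in J\}.$$

It satisfies

$$U_I(Y')=\{a\in\mathbb R^I:\ (a,\mu_J)\in U_S(Y)\}.$$

This set contains $\mu_I$, is closed near $\mu_I$, and has $d_I$ as a tangent vector there. Finally, on $Y'$,

$$\sum_{i\in I}\lambda_i\Phi_i^{(\mu)}\ge-\sum_{j\in J}\lambda_j\Phi_j^{(\mu)}\ge0.$$

Thus $(I,Y')$ is a smaller counterexample, a contradiction. □

**Theorem 4.2** (Converse duality)**.** *Let $\mu$ be the value of an efficient solution of $(D)$.*

1. *We have $\mu\in\operatorname{cl}U$.*
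2. *If $U$ is closed near $\mu$, then there is an efficient $\bar x\in X$ with $\Phi(\bar x)=\mu$.*
3. *If $U$ is closed near $\mu$ and $\mu$ is regular, then every such $\bar x$ is Borwein properly efficient. If (A) also holds, it is Geoffrion properly efficient.*

*Proof.* Let $\lambda$ be the weight vector of the dual solution. If $\mu\notin\operatorname{cl}U$, then $\mu+\varepsilon\mathbf 1\notin U$ for some $\varepsilon>0$. Lemma 3.1 gives a valid pair $(\alpha,\mu+\varepsilon\mathbf 1)$. Adding the two inequalities (2) shows that $(\lambda+\alpha,\mu')$ is valid, where

$$\mu_i'=\mu_i+\frac{\varepsilon\alpha_i}{\lambda_i+\alpha_i}.$$

By Theorem 3.1, $\mu'$ is a value of $(D)$. Since $\mu\leqq\mu'\ne\mu$, this contradicts efficiency.

If $U$ is closed near $\mu$, we obtain $\mu\in U$, and the second part follows from weak duality. The third part follows from Lemma 4.1, with $Y=X$ and $S=\{1,\dots,m\}$, and from Lemma 2.1. □

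Together with Theorem 4.1, this gives the exact counterpart of the convex duality theorem.

**Corollary 4.1.** *Suppose that all $f_i$ are non-negative on $\mathcal A$ and that $U$ is closed. Then the values of the Geoffrion properly efficient solutions of $(P)$ are exactly the values of the efficient solutions of $(D)$.*

From now on no closedness is assumed. We first estimate how often a single dual solution can fail to imply properness. The covering argument is of the kind used for the singular points of convex functions (cf. Zajíček, [17]).

**Theorem 4.3.** *Let $E$ be the set of those values of $(D)$ which belong to $\Phi(X)$ but are not Borwein points of $U$. Then $E$ is a countable union of Lipschitz images of subsets of $\mathbb R^{m-2}$. In particular, its Hausdorff dimension is at most $m-2$, and it is at most countable for $m=2$. Under (A), every $\bar x\in X$ such that $\Phi(\bar x)$ is a value of $(D)$ outside $E$ is Geoffrion properly efficient.*

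*Proof.* For each $\mu\in E$ fix a valid pair $(\lambda,\mu)$ with positive $\lambda$, fix $\bar x$ with $\Phi(\bar x)=\mu$, and put $w=h(\bar x)$. Fix also a sequence $(x^r)$ with a profile $z$ on $\{1,\dots,m\}$ such that $\Phi(x^r)\leqq\mu+t_rd^r$, where $0<t_r\to0$, $d^r\to d$ and $0\ne d\leqq0$. Inequality (3) holds as before, so $z$ has a zero component. Write $\tau(\mu)=(\lambda,w,z)$.

Let $\mu,\mu'\in E$, $\tau(\mu')=(\lambda',w',z')$ and $\Delta=\mu'-\mu$. Evaluate each of the two inequalities (2) at the point and along the sequence attached to the other value. This gives

$$\sum_i\lambda_i'w_i\Delta_i\le0\le\sum_i\lambda_iw_i'\Delta_i,\qquad\sum_i\lambda_i'z_i\Delta_i\le0\le\sum_i\lambda_iz_i'\Delta_i.\tag{4}$$

Fix $(\lambda^0,w^0,z^0)\in\tau(E)$ and put $a=(\lambda_i^0w_i^0)_i$, $b=(\lambda_i^0z_i^0)_i$. These vectors are linearly independent, since $a$ is positive while $b\ne0$ has a zero component. By (4), for each $\eta>0$ there is an open neighbourhood $W$ of $(\lambda^0,w^0,z^0)$ such that

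$$|a^T\Delta|\le\eta\|\Delta\|\quad\text{and}\quad|b^T\Delta|\le\eta\|\Delta\|\qquad\text{whenever }\tau(\mu),\tau(\mu')\in W.$$

For small $\eta$, the orthogonal projection $\pi$ onto $\{a,b\}^\perp$ then satisfies $\|\pi\Delta\|\ge\|\Delta\|/2$. Hence $\tau^{-1}(W)$ is a Lipschitz image of a subset of this $(m-2)$-dimensional space. Countably many such neighbourhoods cover $\tau(E)\subseteq\mathbb R^{3m}$. The last assertion follows from Lemma 2.1. □

To remove the exceptional set we use several blocks.

**Definition 4.1.** A family of blocks is *complete at $\mu$* if, for every growth class $C$, it contains two blocks, possibly identical, whose pairs $(\lambda,\mu)$ and $(\lambda',\mu')$ satisfy

$$S:=\operatorname{supp}\lambda=\operatorname{supp}\lambda'\supseteq C,\qquad\mu'_j>\mu_j\quad\forall j\in S\setminus C.$$

The first block has the parameter $\mu$ itself and controls the trade-offs of the parametrized problem. The second controls the denominators which occur in the first. Adding the first inequalities over all classes shows that $\mu$ is a value of $(D)$. For $p=1$, one feasible solution of $(D)$ with value $\mu$ is already a complete family.

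**Theorem 4.4.** *Let $\bar x\in X$ and let $\mu=\Phi(\bar x)$ be regular. Then $\bar x$ is Borwein properly efficient if and only if some family of at most $2p-1$ blocks is complete at $\mu$. Under (A), the same condition characterizes Geoffrion proper efficiency.*

*Proof.* By Lemma 2.1 it is enough to prove the first assertion.

"⇐": Suppose that $\Phi(x^r)\leqq\mu+t_rd^r$, where $0<t_r\to0$, $d^r\to d\leqq0$ and $d_i<0$ for some $i$. Take the two blocks which belong to the class $C$ of $i$. The second gives

$$\sum_{j\in S}\lambda_j'\,\frac{h_j(x^r)}{h_i(x^r)}\,(\mu_j-\mu_j'+t_rd_j^r)\ge0.$$

The terms with $j\in C$ are bounded. For $j\in S\setminus C$ the last factor has a negative limit. Hence $h_j(x^r)/h_i(x^r)$ is bounded for all $j\in S$. The first block now yields the contradiction

$$0\le\limsup_r\sum_{j\in S}\lambda_j\frac{h_j(x^r)}{h_i(x^r)}d_j^r\le\lambda_id_i<0.$$

"⇒": Call a non-empty union $S$ of growth classes *good* if $\mu_S$ is a Borwein point of $U_S$. The full index set is good. Let $S_0$ be a good set which is minimal with respect to inclusion. For each class $C$, choose a set $S_C$ which is minimal among the good sets containing $C$, taking $S_C=S_0$ when $C\subseteq S_0$. For each of the distinct sets $S_C$, Lemma 2.2 provides a valid pair $(\lambda,\mu)$ with that support.

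If $S_C=C$, this pair serves in both roles of Definition 4.1. Suppose now that $S:=S_C\ne C$. We construct the second pair in three steps.

*Step 1. There are $i\in C$ and $\delta>0$ with $\mu-2\delta e_i\in\Omega$.*

Otherwise, for every $i\in C$, the function $h_i$ is not affine and $\mu_i=0$. Regularity gives $f_i\ge0$ on $\mathcal A$ for these $i$. Then $U_C=\mathbb R^C_+$, so $C$ is good. This contradicts the minimality of $S$.

*Step 2. Put $H=\sum_{j\in S\setminus C}h_j$. There is $\varepsilon>0$ such that, for $x\in X$,*

$$\Phi_S(x)\leqq\mu_S+\varepsilon\mathbf 1\quad\Longrightarrow\quad\Phi_i(x)\ge\mu_i-\delta\ \text{ and }\ \varepsilon H(x)\le\delta h_i(x).\tag{5}$$

Each of the two implications remains true when $\varepsilon$ decreases, so we treat them separately. If the first fails for every $\varepsilon$, then $\mu_S-\delta e_i\in\operatorname{cl}U_S$. This is impossible because $S$ is good.

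If the second fails for every $\varepsilon$, there is a sequence $(x^r)$ with $h_i(x^r)/H(x^r)\to0$ and $\limsup_r\Phi_j(x^r)\le\mu_j$ for $j\in S$. We may assume that it has a profile on $S$. The support $J$ of this profile is a non-empty union of growth classes and does not contain $i$. Hence $I=S\setminus J$ is a union of classes with $C\subseteq I\subsetneq S$. By Lemma 2.3,

$$T(U_I,\mu_I)\times\{0\}\subseteq T(\operatorname{cl}U_S,\mu_S).$$

Thus $I$ is good, which again contradicts the minimality of $S$.

*Step 3. Construction of the second pair.*

By (5), the system of convex inequalities

$$\Phi_j^{(\mu)}-\varepsilon h_j<0\quad(j\in S),\qquad\Phi_i^{(\mu)}+2\delta h_i-\varepsilon H<0$$

has no solution in $X$. Let $\alpha_j$ $(j\in S)$ and $\beta$ be the multipliers given by Lemma 3.1. The first group of inequalities is satisfied at $\bar x$, so $\beta>0$, and we normalize to $\beta=1$. Extend $\alpha$ by zeros and put $\lambda'=\lambda+\alpha+e_i$. Adding inequality (2) for $(\lambda,\mu)$, we obtain

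$$\sum_{j\in S}\big(\lambda_j'\Phi_j^{(\mu)}-\gamma_jh_j\big)\ge0\quad\text{on }X,$$

where

$$\gamma_j=\begin{cases}\varepsilon\alpha_j+\varepsilon,&j\in S\setminus C,\\ \varepsilon\alpha_j,&j\in C\setminus\{i\},\\ \varepsilon\alpha_i-2\delta,&j=i.\end{cases}$$

Set $\mu_j'=\mu_j+\gamma_j/\lambda_j'$ for $j\in S$, and $\mu_j'=\mu_j$ otherwise. Since $\lambda_i'\ge1$, we have $\mu'\geqq\mu-2\delta e_i$, so $\mu'\in\Omega$. The pair $(\lambda',\mu')$ is valid, has support $S$, and satisfies $\mu_j'>\mu_j$ on $S\setminus C$.

By Theorem 3.1, all the pairs extend to blocks, and these form a complete family. Each class uses at most two blocks. If $S_0$ is a single class, that class uses only one. Otherwise two classes contained in $S_0$ share their first block. In both cases there are at most $2p-1$ blocks. □

## 5 Examples

The first example is a variant, with bounded objectives, of the improper linear fractional problems in [9] and [10].

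**Example 5.1.** Let $\mathcal A\subseteq\mathbb R^m$ be given by $x_2\ge0$ and $0\le x_j\le1$ for $j\ne2$. Let

$$\Phi_1=m-x_1-\sum_{j\ge3}x_j,\qquad\Phi_2=\frac{1+x_1+x_2}{1+x_2},\qquad\Phi_j=1+x_j\quad(j\ge3),$$

with $h_j=1$ for $j\ne2$. Take $\bar x\in\mathcal A$ with $\bar x_1=0$ and put $\mu=\Phi(\bar x)$. Then $\sum_i\Phi_i^{(\mu)}\equiv0$, so $(\mathbf 1,\mu)$ is valid.

The function $\Phi^{(\mu)}$ does not depend on $x_2$, so $\Phi^{(\mu)}(\mathcal A)$ is compact. By [3, Theorem 4.2], $(D_\mu)$ has an efficient solution with value $0$. Thus all the hypotheses of [3, Theorem 4.5] hold. However, taking $x_1=1$, $x_j=\bar x_j$ for $j\ge3$, and $x_2\to\infty$ gives $\mu-e_1\in\operatorname{cl}U$. No point with value $\mu$ is therefore properly efficient in either sense.

These values $\mu$ fill a polytope of dimension $m-2$. Hence the bound in Theorem 4.3 is attained.

**Example 5.2.** In each of the following problems $(\mathbf 1,\mu)$ is valid and $\mu\in\Phi(X)$, so that $\mu$ is an efficient value of $(D)$.

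(a) *Closedness cannot be replaced by minimality in $\operatorname{cl}U$.* On $[0,1]\times[0,\infty)$ let

$$\Phi=\Big(2-x_1,\ 1+x_1^2,\ \frac{1+x_1+x_2}{1+x_2}\Big),\qquad\mu=(2,1,1).$$

The point $\mu$ is minimal in $\operatorname{cl}U$, since $\Phi_2,\Phi_3\ge1$ and $\Phi_2\to1$ forces $\Phi_1\to2$. It is not a Borwein point, because $\mu+(-t,t^2,0)\in\operatorname{cl}U$ for $0\le t\le1$.

(b) *Regularity is needed.* On $[0,1]\times[1,\infty)$ let $f=(-x_1,x_1)$, $h=(\sqrt{x_2},x_2)$ and $\mu=0$. For $x_2<1$ continue $h_1$ by its tangent. Then

$$U=\{(-t,t^2):0\le t\le1\}+\mathbb R^2_+$$

is closed, but $0$ is not a Borwein point.

If instead $h_2=1$, the points with value $0$ are Geoffrion properly efficient with $M=1$, but there is no complete family. Indeed, the class $\{1\}$ would require $S=\{1,2\}$, $\mu_1'\ge0$ and $\mu_2'>0$, contrary to weak duality.

(c) *Condition (A) is needed.* On $[0,\infty)$ let $\Phi=\big(1-x,\frac{1+2x}{1+x}\big)$ and $\mu=(1,1)$. The set $U$ is closed and $\mu$ is regular, but the trade-off between $0$ and $x$ equals $1+x$.

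The next example shows that closedness of $U$ does not bound the quotients of the denominators, even locally and for a selection of efficient solutions.

**Example 5.3.** Let $K=\{x\in\mathbb R^3:x_1^2\le x_2x_3,\ x_2,x_3\ge0\}$. On the set given by $x_1^4\le x_2\le1$ and $x_3\ge1$ consider

$$\Phi=\Big(1+x_1,\ x_2,\ 2-x_1-x_2,\ \frac{\operatorname{dist}(x,K)}{x_3}\Big).$$

For each feasible $(x_1,x_2)$, the last objective vanishes when $x_3$ is large. So $U$ is the sum of a compact set and $\mathbb R^4_+$, and Corollary 4.1 applies. The efficient values $(1+t,t^4,2-t-t^4,0)$ converge to $\Phi(0,0,1)$ as $t\downarrow0$, but they are attained only at points with $x_3\ge t^{-2}$.

We finish by showing that no other notion of completeness could work with fewer blocks.

**Theorem 5.1.** *Let $m\ge2$ and $1\le p\le m$. There is a linear fractional problem with non-negative numerators and $p$ growth classes which has a Geoffrion properly efficient solution $\bar x$ with the following property. Any $2p-2$ blocks remain blocks, with the same $\lambda,\mu,u,v$ and the same functions $q^Tg$, for a problem with the same objectives and growth classes and a larger polyhedral feasible set, in which $\bar x$ is not properly efficient in either sense.*

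*Proof.* For $(y,z)\in\mathbb R^p\times\mathbb R^p$ put $f_i=y_i+z_i$ and $h_i=z_i$ for $i\le p$. The remaining objectives repeat the $p$-th one, and we suppress them in the notation. Let

$$B=\{(y,z):z\geqq\mathbf 1,\ y+z\geqq0\},$$

$$\mathcal A=\{(y,z)\in B:\ z_1\le\dots\le z_p,\quad y_1+\dots+y_i\ge0\ \ (i=1,\dots,p)\}.$$

There are $p$ growth classes on $\mathcal A$ and on every set between $\mathcal A$ and $B$. Take $\bar x=(0,\bar z)$ with $\bar z=(1,2,\dots,p)$, so that $\Phi(\bar x)=\mathbf 1$. If $(y,z)\in\mathcal A$ and $y_i<0$, then $-y_i\le py_j$ for some $j<i$, and therefore $-y_i/z_i\le p\,y_j/z_j$. Thus $\bar x$ is Geoffrion properly efficient.

A block depends on the constraints only through the affine function $q^Tg$. Given $N$ blocks, let $\mathcal A'\supseteq\mathcal A$ be the subset of $B$ defined by the corresponding inequalities $q^Tg\le0$. We write these as

$$a_l^Ty+b_l^Tz\ge c_l,\qquad l=1,\dots,N.$$

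The given blocks remain blocks for $\mathcal A'$. Assume that $\bar x$ is properly efficient on $\mathcal A'$. The two notions agree there, since $\Phi\geqq0$ on $B$. We show that $N\ge2p-1$.

Let $Z=\{z:0<z_1<\dots<z_p\}$. For $z\in Z$ and large $R$ we have $(0,Rz)\in\mathcal A$, so $b_l^Tz\ge0$. As $Z$ is open, each inequality is of one of two kinds:

- first kind: $b_l=0$, in which case $c_l\le0$;
- second kind: $b_l^Tz>0$ for all $z\in Z$.

Suppose that $y$ satisfies the inequalities of the first kind, and that $z$ is positive with $b_l^Tz>0$ for those of the second kind. Then $(y,Rz)\in\mathcal A'$ for large $R$. Consequently,

$$(y_1/z_1,\dots,y_p/z_p)\in\operatorname{cone}(\Phi(\mathcal A')-\mathbf 1).\tag{6}$$

If there are fewer than $p$ inequalities of the first kind, some $y\ne0$ is orthogonal to all their vectors $a_l$. Choose its sign so that its first non-zero entry $y_i$ is negative, and take $z=(s,s^2,\dots,s^p)$ with $s>1$. After multiplication by $s^i$, the vector in (6) tends to $y_ie_i$ as $s\to\infty$. This contradicts (1).

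If there are fewer than $p-1$ inequalities of the second kind, some $w\ne0$ with $w_1=0$ is orthogonal to all their vectors $b_l$. We may assume that $w$ has a negative entry. Let $s^*>0$ be the first value of $s$ at which a component of $z=\bar z+sw$ vanishes, and let $j\ne1$ be the index of such a component. The vector $y=e_1-e_j$ satisfies the inequalities of the first kind, because $(y,\bar z)\in\mathcal A$. So (6) holds for $0\le s<s^*$. After multiplication by $z_j$, the vector in (6) tends to $-e_j$ as $s\uparrow s^*$. This again contradicts (1).

Hence $N\ge p+(p-1)$. □
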